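# The Limits of Additive Noise in Private Manifold Denoising, and the Price of Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A private reference sample can be used to move public queries onto an unknown manifold. Wu, Sun and Yao (2026) do so with one noisy kernel field shared by all queries, and give upper bounds on the error. We determine the best error attainable by any release that adds data-independent noise to a sum of per-record features, whatever the features, noise law and decoder. For intrinsic dimension $d\ge3$, and for $d=2$ outside very thin tubes, our bounds match up to constants in the sample size $n$, Gaussian privacy parameter $\mu$, ambient dimension $D$, measurement noise, query distance and number of queries $m$. Near the manifold, their rate $(\sqrt D/n\mu)^{2/(d+1)}$ cannot be improved by any such release. Farther away their bound can be improved, and sharing has a polynomial price. At a fixed distance and in fixed dimension, a field lifted to a paraboloid around the query has error $(n\mu)^{-1/d}$, which is optimal among all private mechanisms, whereas the best shared release has error $(n\mu)^{-1/(d+1)}$. Between these extremes the optimal error grows as $m^{1/(2d)}$.

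*Keywords:* Differential privacy, Manifold denoising, Minimax lower bounds, Radon transform, Large sieve

## 1 Introduction

Sensitive high-dimensional records often lie near a manifold of low dimension. Knowledge of that manifold lets an analyst correct a new observation by projection. Wu, Sun and Yao (2026), hereafter WSY, showed how to do this when the reference records require differential privacy (DP) and the new observations are public. They release a Gaussian kernel sum perturbed by a Gaussian process. Its derivatives at a query give a local mean and covariance, and hence a plane onto which the query is projected.

Their mechanism is *additive*: each record contributes a feature vector, the vectors are summed, and independent noise is added once. The same is true of noisy histograms, perturbed covariance matrices and private random-feature sketches. Such releases take one pass over the data, and sums held by different institutions can be merged. This paper determines how accurate they can be for denoising.

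**From samples to projections: non-private limits.** Without noise, a $C^2$ manifold can be located to within $n^{-2/d}$ and its tangent spaces to within $n^{-1/d}$, up to logarithms (Genovese et al., 2012; Kim and Zhou, 2015; Aamari and Levrard, 2019). The lower bounds place small bumps on a fixed manifold, a device we also use. Aizenbud and Sober (2025) estimate the projection of an off-manifold point by iterated local regression.

**From noisy sums to geometry: private methods.** Gaussian process noise for kernel sums is due to Hall et al. (2013). Edmonds et al. (2020) study the optimality of factorization mechanisms for prescribed linear queries. Private subspace estimation has been studied in depth (Singhal and Steinke, 2021; Tsfadia, 2024), as has inference on a known manifold (Jiang et al., 2026). Gao et al. (2026) raise the cost of learning an unknown manifold privately as an open direction.

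Apart from WSY, the closest work is that of Aamari and Knop (2024). Using adaptive statistical queries of tolerance $t$, they iterate local means and local PCA to reach precision $t^{2/(d+1)}$. Their lower bound is $t^{2/d}$. Thus the exponent $2/(d+1)$ has appeared twice as an upper bound, and we know of no matching lower bound in the literature. We ask:

*Could other features or other noise improve on the field of WSY, and is anything lost by making one release serve many queries?*

**Model and setup.** We use the model of WSY, with the reach normalized to one. The records are
$$y_i=x_i+\epsilon_i\in\mathbb R^D,\qquad \|\epsilon_i\|\le\sigma,\qquad i\in[n].$$
The $x_i$ are i.i.d. on a compact $C^2$ submanifold $\mathcal M$ without boundary, of known dimension $d<D$ and reach at least $1$. Their density lies in $[f_{\min},f_{\max}]$. The errors are arbitrary and may depend on the whole sample. As usual for lower bounds, $f_{\min}$ is small enough and $f_{\max}$ large enough in terms of $d$.

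The public queries $z_1,\dots,z_m$ lie within distance $\gamma$ of $\mathcal M$. The targets are their projections $z_j^\star$ and the tangent projectors $\Pi_{z_j^\star}$.

An *additive release* is
$$Y=\sum_{i=1}^n\Phi_i(y_i)+\xi, \tag{1}$$
where the $\Phi_i$ are measurable maps into a standard Borel abelian group and $\xi$ is independent of the data. The group, features and noise law may depend on the queries and on the parameters of the class. Arbitrary post-processing is allowed. This covers the single-query, shared and multi-bandwidth releases of WSY, together with their corrections and bandwidth selection.

**Contributions.**

(i) *Optimality near the manifold.* The optimized tangent and denoising bounds of WSY are optimal among additive releases, including the factor $\sqrt D$.

(ii) *A better release for distant queries.* We construct a lifted field and a two-stage decoder. Locating the projection along the manifold then costs no power of $D$.

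(iii) *The price of sharing.* We find the exact dependence on the number of queries. It is optimal to split the budget among lifted fields up to an explicit threshold in $m$, and to share one release beyond it.

Section 2 states the main theorem. Sections 3 and 4 give the lower and upper bounds, Section 5 treats curves, and Section 6 discusses what remains open. Proofs are in the Supplementary Appendix.

**Notation.** Constants $C,c$, and those implied by $\asymp$, depend only on $d,f_{\min},f_{\max}$. Matrix norms are spectral unless marked otherwise. We write $P^\perp=I-P$, $a\wedge b=\min(a,b)$, and TV for total variation distance.

## 2 Optimal accuracy of additive releases

A mechanism is $\mu$-Gaussian differentially private ($\mu$-GDP) if its outputs on two datasets differing in one record are at least as hard to distinguish as $\mathcal N(0,1)$ and $\mathcal N(\mu,1)$ (Dong et al., 2022). WSY calibrate their noise through this parameter.

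Let $\mathcal R_m$ be the infimum of all $\alpha$ with the following property. For every list of $m$ queries, there are a $\mu$-GDP additive release and estimators $\hat z_j$ such that
$$\mathbb P\big(\|\hat z_j-z_j^\star\|\le\alpha\big)\ge 3/4$$
for every $j$ and every model whose manifold is within $\gamma$ of all the queries. Define $\mathcal T_m$ in the same way for rank-$d$ projectors and the loss $\|\hat P_j-\Pi_{z_j^\star}\|$.

The index $m=\infty$ refers to a *shared* release, which is fixed before the query is known. Clearly $\mathcal R_m\le\mathcal R_\infty$ and $\mathcal T_m\le\mathcal T_\infty$. Put
$$N=n\mu,\qquad \eta=\frac{\sqrt D}{N},\qquad h_m=N^{-1/(d+1)}\wedge\Big(\frac{\sqrt m}{\gamma N}\Big)^{1/d}.$$

**Theorem 2.1.** *There is a constant $\gamma_0>0$ such that the following holds. Let $d\ge2$, $\mu,\sigma,\eta\le1$, $0<\gamma\le\gamma_0$ and $1\le m\le\infty$. If $d=2$, assume also that $\gamma\ge\eta^{1/3}$. Then*
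$$\mathcal T_m\asymp\sqrt\sigma+\eta^{1/(d+1)},$$
$$\mathcal R_m\asymp\gamma\wedge\Big[\underbrace{\sigma+\eta^{2/(d+1)}}_{\text{across the manifold}}+\underbrace{\gamma\big(\sqrt\sigma+h_m\big)}_{\text{along the manifold}}\Big].$$

The outer minimum corresponds to leaving the query unchanged. The first term in brackets is the cost of locating the manifold. The second arises because tilting the manifold toward the query by an angle $h$ moves the projection by about $\gamma h$.

Theorems 2.2 and 2.3 of WSY require a small bandwidth $h\gtrsim\gamma$ and bound the two losses by
$$C\big(h+\sigma/h+\eta/h^d\big)\qquad\text{and}\qquad C\big(h^2+\sigma+\eta/h^{d-1}\big).$$
Comparing these with Theorem 2.1 gives the first consequence.

**Corollary 2.2.** *Under the assumptions of Theorem 2.1, let $h=\sqrt\sigma+\eta^{1/(d+1)}\le c$ and $h^2\le\gamma\le h$. For every $m$, the estimators of WSY at bandwidth $h$ attain $\mathcal T_m\asymp h$ and $\mathcal R_m\asymp h^2$.*

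For larger $\gamma$, their denoising bound stalls at $\gamma^2$ however large the sample is. In that range the optimal rate depends on $m$.

**Corollary 2.3.** *Let $d\ge2$, $\mu\le1$, $\sigma=0$, $\gamma=\gamma_0$, $N\ge C$ and $D\le N^{1-1/d}$. Then*
$$\mathcal R_m\asymp \big(m^{1/(2d)}N^{-1/d}\big)\wedge N^{-1/(d+1)}.$$
*The rate $N^{-1/d}$ for one query is optimal among all $\mu$-GDP mechanisms, additive or not.*

**Remark 2.1.** For the kernel of WSY, sharing inflates the noise by only a constant factor. By Corollary 2.2, sharing is indeed free near the manifold. By Corollary 2.3, at a fixed distance every shared additive release loses a factor $N^{1/(d(d+1))}$ against a release designed for the query.

**Remark 2.2.** The lower bounds of Theorem 2.1 also hold for $(\varepsilon,\delta)$-DP additive releases, with $\varepsilon\le1$ in place of $\mu$, provided $\delta\le1/(100n)$. The upper bounds hold with $\mu\asymp\varepsilon/\sqrt{\log(1/\delta)}$.

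## 3 Lower bounds

An additive release can distinguish two sampling laws only if they have different means under a bounded Hilbert-valued function (Lemma A.2). This function is built from likelihood ratios, as in the analysis of locally private channels (Duchi et al., 2018). It may be arbitrarily rough, so it can separate any two given manifolds. Our task is to show that it cannot do so when the orientation of the manifold is unknown.

### 3.1 Position across the manifold

**Proposition 3.1.** *Under the assumptions of Theorem 2.1, even with $\sigma=0$,*
$$\mathcal T_m\ge c\,\eta^{1/(d+1)},\qquad \mathcal R_m\ge c\big(\gamma\wedge\eta^{2/(d+1)}\big).$$

A bump of width $h$ and height $h^2$ holds about $nh^d$ records. The mean of a feature over a flat patch is a Radon transform, and Radon transforms gain regularity (Strichartz, 1981). We prove a version of this gain that is uniform in $D$, using Hermite expansions. On a randomly tilted plane the bump changes the mean by $h^{d+1}$ rather than $h^d$. The square of this signal is divided among $D-d$ normal coordinates, which yields the threshold $Nh^{d+1}\asymp\sqrt D$.

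### 3.2 Position along the manifold

**Proposition 3.2.** *Under the assumptions of Theorem 2.1, even with $\sigma=0$, $\mathcal R_m\ge c\gamma h_m$.*

Here the queries carry information about orientation. The manifold is orthogonal to $z_j-z_j^\star$ at $z_j^\star$. Hence a hypersurface patch of width $h$ can contain $z_j^\star$ only if its slope lies in a known ball of radius about $h/\gamma$. The features may concentrate on these $m$ balls of slopes. A large sieve inequality limits how well they can serve all of them, and the mean squared signal per query is at most of order
$$h^{2d}\big(\gamma^2/m+h^2\big).$$
The two summands give the two terms of $h_m$.

The remaining bounds are standard two-point arguments, included for completeness.

**Proposition 3.3.** *For $\sigma\le1$, every procedure has worst-case tangent error at least $c\sqrt\sigma$ and denoising error at least $c(\gamma\wedge\sigma)+c\gamma\sqrt\sigma$. For $N\ge1$, every $\mu$-GDP procedure has worst-case denoising error at least $c\gamma N^{-1/d}$. Errors are measured at confidence $3/4$, as above.*

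## 4 Lifted private fields

Let $\mathbb H$ be the reproducing kernel Hilbert space of $e^{-\|x-x'\|^2/2}$, with canonical feature map $\phi$. Given a map $T$ into Euclidean space and a budget $\mu'$, release
$$\frac{\mu'}{\sqrt2}\sum_i\phi(Ty_i)+\xi, \tag{2}$$
where $\xi$ has independent standard normal coordinates in an orthonormal basis. Since $\|\phi(x)-\phi(x')\|\le\sqrt2$, this is $\mu'$-GDP.

For any $g\in\mathbb H$ chosen independently of $\xi$, the release yields $\sum_i g(Ty_i)$ with centered Gaussian error of variance $2\|g\|_{\mathbb H}^2/\mu'^2$. For every center $o$, and in any orthonormal coordinates, the functions
$$e^{-\|x-o\|^2/2}\,(x-o)^\beta/\sqrt{\beta!} \tag{3}$$
indexed by multi-indices $\beta$ are orthonormal in $\mathbb H$ (Steinwart et al., 2006). Local moments can therefore be read at any center after the release is made.

The choice $T(y)=y/h$ is the shared field of WSY. We define the *lifted field* of a query $z$ by
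$$T(y)=\Big(\frac yh,\ \frac{\|y-z\|^2}{h^2}\Big).$$
At distance $\gamma\ge h$ from $z$, its windows are spherical caps of width $h$ and thickness $h^2/\gamma$. The cap at $z^\star$ is tangent to the manifold, although the tangent space was unknown at the time of release. The paraboloid lift is classical (Edelsbrunner and Seidel, 1986), and the regression below resembles algebraic circle fitting (Kåsa, 1976).

Let $\alpha$ denote the bracket in Theorem 2.1. For a large constant $L$ and a small constant $s_0$, put
$$s_*=\sqrt{L\alpha},\qquad h_*=s_*^2/\gamma,\qquad \mu_k^2=2^{-k-2}\mu^2\quad(k\ge0).$$

**Algorithm 1 (Two-stage denoiser).**

*Release.*

1. For each $s=2^ks_*\le2s_0$, release a shared field with bandwidth $s$ and budget $\mu_k$.
2. For each $h=2^kh_*\le s_*$, release a shared field with bandwidth $h$ and budget $\mu_k$ if $h_m=N^{-1/(d+1)}$. Otherwise release the $m$ lifted fields at bandwidth $h$, each with budget $\mu_k/\sqrt m$.

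*Decoding a query $z$.*

3. Start from $p=z$. For decreasing $s$, read the local mean $\tilde y$ and covariance at $p$. Let $P=VV^\top$ be the top-$d$ eigenprojector, with $V$ orthonormal, and set $p\leftarrow\tilde y+P(z-\tilde y)$.
4. If $s_*\ge\gamma$, return $p$. Otherwise freeze $P$ and set $\ell=\|p-z\|^2$.
5. For decreasing $h$, write $u=V^\top(y-p)/h$ and $\lambda=(\|y-z\|^2-\ell)/h^2$. Fit $\lambda\approx\hat\lambda+\|u-\hat u\|^2$ from the field by the weighted regression of Appendix C. Set $p\leftarrow p+hV\hat u$ and $\ell\leftarrow\ell+h^2\hat\lambda$.
6. Return $p$.

The fields have independent noise and their squared budgets sum to at most $\mu^2$. Together they form one $\mu$-GDP additive release. Step 3 applies the estimator of WSY from coarse to fine scales, in the spirit of Aamari and Knop (2024). Step 5 reads only $O(d^2)$ numbers per scale, which is why $h_m$ does not involve $D$.

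**Proposition 4.1.** *The upper bounds of Theorem 2.1 hold for all $d\ge2$ and $0<\gamma\le\gamma_0$.*

Propositions 3.1–3.3 and 4.1 together prove Theorem 2.1 and Corollary 2.3.

## 5 Curves

The assumption $d\ge2$ cannot be removed. For curves, the fields of WSY contain more information than their decoder extracts.

**Proposition 5.1.** *Let $d=1$, $\sigma=0$, $\mu,\eta\le1$ and $N^{-2/3}\le\gamma\le\gamma_0$. Then*
$$c\,\gamma N^{-2/3}\le\mathcal R_\infty\le C\big(\eta^{4/3}+\gamma\,\eta^{2/3}\big).$$

The bounds match for fixed $D$. At $\gamma=N^{-1/2}$ the optimal shared error is of order $N^{-7/6}$, while the bound of WSY is $N^{-1}$. The decoder reads a field of bandwidth about $s^2$ through a window of length $s$ that follows the curve.

## 6 Discussion

In the setting of Corollary 2.2, no change of kernel, moments, noise distribution or post-processing improves the bounds of WSY by more than a constant. For more distant queries, polynomial improvements are available, and the best release depends on the queries.

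Some cases remain open. We have not determined the rate for surfaces with $\gamma<\eta^{1/3}$, or the dependence on $m$ and $D$ for curves. Our guarantees hold for each query with constant probability and use the value of $d$. Finally, Propositions 3.1 and 3.2 concern additive releases only. They do not apply to a curator who chooses new features after seeing earlier output.

# Supplementary Appendix

## A Geometric and analytic lemmas

We use three known facts.

- **(F1)** A closed submanifold has reach at least $\tau$ if and only if $\|\Pi_x^\perp(x'-x)\|\le\|x'-x\|^2/(2\tau)$ for all its points $x,x'$ (Federer, 1959, Theorem 4.18).
- **(F2)** If $z-x$ is normal at $x$ and shorter than the reach, then $x$ is the projection of $z$ (Federer, 1959, Theorem 4.8).
- **(F3)** Within a radius $c$ of any of its points, $\mathcal M$ is the graph over the tangent space of a map $g$ with $\|g(u)\|\le C\|u\|^2$. A ball of radius $r\le c$ about that point contains volume at most $Cr^d$ (WSY, Lemma B.3).

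### A.1 A family of models

Write points of $\mathbb R^D$ as $(u,y)\in\mathbb R^d\times\mathbb R^{D-d}$. Fix a smooth closed hypersurface $\mathcal M_0\subset\mathbb R^{d+1}\subset\mathbb R^D$ of reach at least $2$ that coincides with $\{y=0\}$ in the region $\|u\|_\infty\le2$, $\|y\|\le2$. The boundary of a large smooth convex body with a flat face will do. Let $f_0$ be the reciprocal of its volume.

For $G:\mathbb R^d\to\mathbb R^{D-d}$ supported in $[-1,1]^d$, let $\mathsf P_G$ be the law obtained from the uniform law on $\mathcal M_0$ by moving each point $(u,0)$ of the flat piece to $(u,G(u))$. For bounded $\Xi$,
$$\int\Xi\,d(\mathsf P_G-\mathsf P_{G'})=f_0\int\big[\Xi(u,G(u))-\Xi(u,G'(u))\big]\,du. \tag{4}$$

**Lemma A.1.** *If $G$ is smooth and $\|G\|_{C^2}\le c$, then $\mathsf P_G$ is supported on a manifold of reach at least $1$ and has density in $[f_0/2,f_0]$.*

*Proof.* Take a smooth $\zeta$ with $\zeta(0)=1$ that vanishes on $[1,\infty)$, and set $\Theta(u,y)=(u,y+\zeta(\|y\|^2)G(u))$. For $c$ small, independently of $D$, both $\|\mathrm D\Theta-I\|$ and $\|\mathrm D^2\Theta\|$ are at most $0.1$. By Taylor's formula and (F1), for $x,x'\in\mathcal M_0$,
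$$\operatorname{dist}\big(\Theta x'-\Theta x,\ \mathrm D\Theta(x)T_x\mathcal M_0\big)\le\Big(\frac{1.1}4+0.05\Big)\|x'-x\|^2\le\frac12\|\Theta x'-\Theta x\|^2.$$
So (F1) gives the reach bound. The area Jacobian of the graph lies in $[1,2]$ for small $c$. ∎

We fix two smooth functions bounded by $1$ in absolute value. The cutoff $\chi$ is supported in $[-1,1]^d$ and equals $1$ on $[-\frac12,\frac12]^d$. The tilt $\psi$ is supported in $(-\frac12,\frac12)^d$ and satisfies $\psi(v)=v_1$ for $\|v\|_\infty\le\frac12-\epsilon_0$, where $\epsilon_0=1/(400d)$.

### A.2 Reduction to Hilbert-valued means

**Lemma A.2.** *Suppose (1) is $\mu$-GDP, or $(\mu,\delta)$-DP with $\delta\le1/(100n)$, where $\mu\le1$. There are Hilbert-valued maps $\Xi_i$ with $\|\Xi_i\|\le2\mu$ such that the laws of $Y$ under i.i.d. sampling from any $\mathsf P$ and $\mathsf P'$ satisfy*
$$\mathrm{TV}\le\sum_{i=1}^n\Big\|\int\Xi_i\,d(\mathsf P-\mathsf P')\Big\|+0.02.$$

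*Proof.* Let $\mathsf Q_y$ be the law of $\Phi_i(y)+\xi$. Fixing the other records and subtracting their features shows that the pair $(\mathsf Q_y,\mathsf Q_0)$ satisfies the privacy condition.

Under GDP, Blackwell's theorem makes this pair a post-processing of $(\mathcal N(\mu,1),\mathcal N(0,1))$. Hence $\Xi_i(y)=d\mathsf Q_y/d\mathsf Q_0-1$ has squared $L^2(\mathsf Q_0)$ norm at most $e^{\mu^2}-1\le4\mu^2$.

Under approximate DP, let $1+\Xi_i(y)$ be the density of the absolutely continuous part of $\mathsf Q_y$, clipped to $[e^{-\mu},e^\mu]$. Then $|\Xi_i|\le2\mu$, and $\mathsf Q_y-(1+\Xi_i(y))\mathsf Q_0$ has total variation norm at most $2\delta$.

In either case, with $\delta=0$ in the first, Cauchy–Schwarz gives
$$\mathrm{TV}\Big(\int \mathsf Q_y\,d\mathsf P,\int \mathsf Q_y\,d\mathsf P'\Big)\le\Big\|\int\Xi_i\,d(\mathsf P-\mathsf P')\Big\|+2\delta.$$
Now change the laws of the records one at a time. At step $i$, the other records add an independent term with the same law on both sides, which cannot increase TV. Summing over $i$ completes the proof. ∎

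### A.3 Averaging over slopes

**Lemma A.3.** *Let $\kappa\in\{1,2\}$. Let $\nu$ be a measure on the unit ball of $\mathbb R^d$ that gives mass at most $Kr^\kappa$ to every ball of radius $r$, for all $r>0$. Let $\Xi$ be Hilbert-valued with $\|\Xi\|\le1$, and let $|g|\le t\le1$. Then*
$$F(a,s)=\int_{[-1/2,1/2]^d}\big[\Xi(v,s+a^\top v+g(v))-\Xi(v,s+a^\top v-g(v))\big]\,dv$$
*satisfies $\int_{-1}^1\int\|F(a,s)\|^2\,\nu(da)\,ds\le CKt^\kappa$.*

*Proof.* Set $\Xi(v,y)=0$ for $|y|>2+\sqrt d$, which does not change $F$ for $|s|\le1$. Let $\widehat\Xi$ be the Fourier transform in $y$. The Fourier transform of $F(a,\cdot)$ at frequency $\omega$ is $E_\omega(\omega a)$, where
$$E_\omega(x)=\int_{[-1/2,1/2]^d}e^{ix^\top v}\,2i\sin(\omega g(v))\,\widehat\Xi(v,\omega)\,dv.$$

We apply the principle of the large sieve (Montgomery, 1978). Since $E_\omega$ is band-limited, $E_\omega=E_\omega*\varphi$ for a fixed Schwartz function $\varphi$. Hence $\|E_\omega\|^2\le C\|E_\omega\|^2*|\varphi|$. Covering $\mathbb R^d$ by unit balls and using the decay of $\varphi$ gives
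$$\sup_x\int|\varphi(\omega a-x)|\,\nu(da)\le CK|\omega|^{-\kappa}.$$
By Plancherel's theorem in $v$ and the bound $\sin^2(\omega g)\le|\omega t|^\kappa$,
$$\int\|E_\omega(\omega a)\|^2\,\nu(da)\le CK|\omega|^{-\kappa}\int\|E_\omega(x)\|^2dx\le CKt^\kappa\int\|\widehat\Xi(v,\omega)\|^2dv.$$
Integrate over $\omega$ and apply Plancherel's theorem on both sides. ∎

### A.4 Local samples and regression

Fix a query with projection $z^\star$. Write $\Pi_\star=\Pi_{z^\star}$ and $r_i=\|x_i-z^\star\|$. Let $\mathcal E_h$ be the event that
$$\sum_i(1+r_i/h)^5e^{-r_i^2/(4h^2)}\le Cnh^d \tag{5}$$
and, for all $a_0\in\mathbb R$ and $v\in T_{z^\star}\mathcal M$,
$$\sum_{r_i\le h}\big(a_0+v^\top(x_i-z^\star)/h\big)^2\ge cnh^d\big(a_0^2+\|v\|^2\big). \tag{6}$$

**Lemma A.4.** *Let $h\le c$ and $\sigma\le h^2$.*

*(a) $\mathbb P(\mathcal E_h)\ge1-C/(nh^d)$.*

*(b) Let $\|p-z^\star\|\le h$ and $\|VV^\top-\Pi_\star\|\le\frac12$, and put $X_i=(1,V^\top(y_i-p)/h)$. Suppose the weights satisfy $0\le w_i\le e^{-\|y_i-p\|^2/(2h^2)}$, with $w_i\ge c$ when $r_i\le h$. Suppose the scalar or vector responses satisfy*
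$$\|q_i-BX_i\|\le\epsilon(1+r_i/h)^4,\qquad\|B\|\le5,$$
*with $\epsilon$ below a small constant. If $\tilde M$ and $\tilde R$ are within $\epsilon nh^d$ of $M=\sum w_iX_iX_i^\top$ and $R=\sum w_iq_iX_i^\top$, then on $\mathcal E_h$,*
$$\|\tilde R\tilde M^{-1}-B\|\le C\epsilon.$$

*Proof.* (a) By (F3), $\mathbb P(r_i\le r)\le Cr^d$ for all $r$. Summing over shells shows that each bounded summand in (5) has mean and variance at most $Ch^d$. The graph over the tangent ball of radius $h/2$ lies within distance $h$ of $z^\star$ and has Jacobian at least $1$. This gives (6) in expectation. Each entry of that quadratic form has variance at most $Cnh^d$, so Chebyshev's inequality applies.

(b) Let $u_\star=V^\top(z^\star-p)/h$, so $\|u_\star\|\le1$. For a unit vector $(a_0,a)$ and $r_i\le h$, (F1) gives
$$(a_0,a)^\top X_i=(a_0+a^\top u_\star)+(\Pi_\star Va)^\top(x_i-z^\star)/h+O(h).$$
Since $\|\Pi_\star Va\|\ge\|a\|/2$, (5) and (6) yield $M\succeq cnh^dI$.

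Also $w_i\le Ce^{-r_i^2/(4h^2)}$ and $\|X_i\|\le C(1+r_i/h)$, so (5) yields $\|R-BM\|\le C\epsilon nh^d$. The claim follows from $\tilde R\tilde M^{-1}-B=(\tilde R-B\tilde M)\tilde M^{-1}$. ∎

## B Proofs of the lower bounds

In each proof we choose a small constant $c_1$ first and a small constant $c_0$ afterwards. It suffices to treat finite $m$.

### B.1 Proof of Proposition 3.1

*Step 1. Prior.* Place all queries at the origin. Put
$$\bar D=D-d,\qquad h=c_0\eta^{1/(d+1)},\qquad \iota=\mathbb I(d=2),\qquad \iota'=1\wedge(\gamma/h^2).$$
Let $W,W'$ be independent $\bar D\times(d+1)$ standard Gaussian matrices. Viewing $(\iota h,u)$ and $(\iota'h,u)$ as vectors in $\mathbb R^{d+1}$, define
$$G(u)=\frac{c_1}{\sqrt{\bar D}}\Big[\chi(u)\,W(\iota h,u)+h\,\chi(u/h)\,W'(\iota'h,u)\Big].$$

The event $\mathcal A=\{\|W\|_F^2+\|W'\|_F^2\le200(d+1)\bar D\}$ has probability at least $0.99$. On $\mathcal A$, Lemma A.1 applies and
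$$\|G(0)\|\le Cc_1(\iota h+\iota'h^2)\le\gamma\wedge(h/4).$$
For $d=2$ this uses $\gamma\ge\eta^{1/3}$. The map $G$ is affine on $[-h/2,h/2]^d$. By (F2), on $\mathcal A$ the point $z^\star$ lies on this affine piece.

*Step 2. Total influence of the rows of $W'$.* For $v\in[-1,1]^d$, set
$$\mathsf a(v)=(\iota,v),\qquad\mathsf b(v)=h\chi(v)(\iota',v),\qquad\mathsf c(v)=(\mathsf a(v),\mathsf b(v)).$$
Then $G(hv)$ is a deterministic multiple of the standard Gaussian vector
$$Z(v)=\big(W\mathsf a(v)+W'\mathsf b(v)\big)/\|\mathsf c(v)\|.$$

Let $\|\Xi\|\le2\mu$ and $F=\int_{[-1,1]^d}\Xi(hv,G(hv))\,dv$. Let $F^{(j)}$ be the same integral after resampling row $j$ of $W'$. We claim that
$$\sum_{j=1}^{\bar D}\mathbb E\|F-F^{(j)}\|^2\le C\mu^2h^2. \tag{7}$$

Expand in orthonormal Hermite polynomials:
$$\Xi(hv,G(hv))=\sum_\beta\Xi_\beta(v)H_\beta(Z(v)),\qquad\sum_\beta\|\Xi_\beta(v)\|^2\le4\mu^2.$$
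Corresponding coordinates of $Z(v)$ and $Z(v')$ have correlation $\rho$. After resampling in one of them, coordinate $j$ has correlation $\rho_0$. Here
$$\rho=\frac{\mathsf c(v)^\top\mathsf c(v')}{\|\mathsf c(v)\|\|\mathsf c(v')\|},\qquad\rho_0=\frac{\mathsf a(v)^\top\mathsf a(v')}{\|\mathsf c(v)\|\|\mathsf c(v')\|}.$$
Therefore
$$\mathbb E\|F-F^{(j)}\|^2=2\sum_\beta\iint\langle\Xi_\beta(v),\Xi_\beta(v')\rangle\,\rho^{|\beta|-\beta_j}\big(\rho^{\beta_j}-\rho_0^{\beta_j}\big)\,dv\,dv'.$$

Put $\bar\rho=\max(|\rho|,|\rho_0|)$, which is symmetric in $v,v'$. The correlation factor is at most $\beta_j|\rho-\rho_0|\bar\rho^{|\beta|-1}$ in absolute value, and
$$|\rho-\rho_0|\le \frac{Ch^2}{\|\mathsf a(v)\|\|\mathsf a(v')\|}.$$
Summing over $j$ and using $2xy\le x^2+y^2$ bounds the left side of (7) by
$$Ch^2\sum_{\beta\ne0}\int\frac{\|\Xi_\beta(v)\|^2}{\|\mathsf a(v)\|^2}\Big(|\beta|\int\bar\rho^{|\beta|-1}dv'\Big)dv. \tag{8}$$

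Now $1-\rho^2=\operatorname{dist}(\mathsf c(v'),\mathbb R\mathsf c(v))^2/\|\mathsf c(v')\|^2$, and $|\rho_0|$ is at most the absolute cosine of the angle between $\mathsf a(v)$ and $\mathsf a(v')$. Hence
$$\bar\rho^2\le1-c\operatorname{dist}\big(\mathsf a(v'),\mathbb R\mathsf a(v)\big)^2.$$
For $d=2$ this distance is at least $c\|v-v'\|$. For $d\ge3$ it is the distance from $v'$ to a line in $\mathbb R^d$. In both cases there is Gaussian decay in at least two directions, so $\int\bar\rho^{l-1}dv'\le C/l$ for all $l\ge1$. In both cases $\int\|\mathsf a(v)\|^{-2}dv\le C$ as well. Thus (8) implies (7).

*Step 3. Estimation error.* Let $\mathrm{TV}_j$ compare the laws of $Y$ before and after resampling row $j$. By Lemma A.2, (4), (7) and $\bar D\ge D/(d+1)$,
$$\frac1{\bar D}\sum_j\mathbb E\,\mathrm{TV}_j\le\frac{CNh^{d+1}}{\sqrt{\bar D}}+0.02\le0.03.$$

For an estimate $\hat z=(\hat u,\hat y)$, set $e=\hat y-G(0)-\mathrm DG(0)\hat u$. On $\mathcal A$ we have $\|e\|\le2\|\hat z-z^\star\|$.

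Suppose $\hat z$ is computed from the resampled model. It is then independent of row $j$ of $W'$. Conditionally on $\hat z$ and $W$, the coordinate $e_j$ is Gaussian with standard deviation at least $t_0=c_1\iota'h^2/\sqrt{\bar D}$. So $\mathbb P(|e_j|\le t_0/100)\le0.01$.

In the true model these probabilities therefore average at most $0.04$. By Markov's inequality, with probability at least $0.92$ at least half the coordinates exceed $t_0/100$ in absolute value. Hence, with probability at least $0.91$, the event $\mathcal A$ holds and $\|\hat z-z^\star\|\ge c(\gamma\wedge h^2)$. Some admissible model must then have failure probability above $1/4$.

For the tangent loss, write the range of $\hat P$ as the graph of a matrix $\hat A$, with $\hat A=0$ if it is not a graph. Apply the same argument to the first column of $\hat A-\mathrm DG(0)$, with $t_0=c_1h/\sqrt{\bar D}$. On $\mathcal A$, either $\|\hat P-\Pi_\star\|\ge c$ or $\|\hat A-\mathrm DG(0)\|\le C\|\hat P-\Pi_\star\|$. This gives the lower bound $ch$. ∎

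### B.2 Proof of Proposition 3.2

If $h_m>\gamma$, then $\gamma h_m\le\gamma\wedge\eta^{2/(d+1)}$ and Proposition 3.1 suffices. Otherwise set $h=c_0h_m\le c_0\gamma$. We work in $\mathbb R^{d+1}$. Steps 1–3 hold for all $d\ge1$ and all $h\le c_0\gamma$, with $\kappa=d\wedge2$.

*Step 1. Queries and prior.* Choose $z_j=(o_j,\gamma/2)$ with
$$\|o_j\|\le\gamma/10,\qquad \|o_i-o_j\|\ge c\gamma m^{-1/d}\quad(i\ne j).$$
Draw $a$ uniformly from the ball of radius $c_1$, and $b$ uniformly from $[-c_1\gamma,c_1\gamma]$. Take a uniformly shifted grid of cubes $Q$ of side $h$, with centers $u_Q$, and uniform signs $\theta_Q$. All these choices are independent. Set
$$G(u)=\chi(u)(b+a^\top u)+\sum_Q\theta_Q\,c_1h^2\,\psi\big((u-u_Q)/h\big),$$
where the sum runs over cubes meeting the ball of radius $\gamma$ about the origin. Lemma A.1 applies, and all queries are within $\gamma$ of the manifold.

If $(u,y)$ is the projection of $z_j$ on a hyperplane, then the slope of that hyperplane is
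$$A_j(u,y)=\frac{u-o_j}{\gamma/2-y}.$$
On $U=\{\|u\|\le\gamma/2,\ |y|\le\gamma/4\}$, each $A_j$ is $C/\gamma$-Lipschitz. At every point of $U$ we have $\|A_i-A_j\|\ge cm^{-1/d}$ for $i\ne j$.

*Step 2. Each query needs one sign.* The projection $(\bar u_j,\bar y_j)$ of $z_j$ on the base plane $y=b+a^\top u$ lies in $\frac12U$. Let $Q(j)$ be the cube containing $\bar u_j$. With probability $(1-4\epsilon_0)^d\ge0.99$ over the shift,
$$\|\bar u_j-u_{Q(j)}\|_\infty\le(\tfrac12-2\epsilon_0)h. \tag{9}$$

On the part of $Q(j)$ where $\psi$ is linear, the manifold is a plane of slope $a+\theta_{Q(j)}c_1h\mathbf e_1$. The projection of $z_j$ on this plane is within $Cc_1(\gamma h+h^2)<\epsilon_0h$ of $(\bar u_j,\bar y_j)$. Under (9) it therefore lies in that part and in $U$, and it equals $z_j^\star$ by (F2).

The two possible slopes differ by $2c_1h$. By the Lipschitz bound on $A_j$, the two possible targets differ by at least $c\gamma h$.

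*Step 3. Total signal.* Condition on the shift, and let $\|\Xi\|\le2\mu$. Let $F_Q(a,b)$ be the integral in (4) for $\theta_Q=1$ versus $\theta_Q=-1$. It does not depend on the other signs. We claim that
$$\sum_{j=1}^m\mathbb E\|F_{Q(j)}(a,b)\|^2\le C\mu^2h^{2d}\big(\gamma^\kappa+mh^\kappa\big). \tag{10}$$

Partition the real line into intervals $I$ of length $h$, with centers $y_I$. Suppose $Q(j)=Q$ and $b+a^\top u_Q\in I$. Then $(u_Q,y_I)$ is within $Ch$ of $(\bar u_j,\bar y_j)$, so it lies in $U$, and
$$\|a-A_j(u_Q,y_I)\|\le\varrho:=Ch/\gamma\le1.$$
At most $C(\gamma/h)^{d+1}$ pairs $(Q,I)$ can occur. For each of them define
$$\nu(da)=\mathbb I(\|a\|\le1)\sum_j\mathbb I\big(\|a-A_j(u_Q,y_I)\|\le\varrho\big)\,da.$$

By the separation in Step 1, a ball $\mathsf B$ of radius $r$ meets at most $m\wedge C(1+m(r+\varrho)^d)$ of these $m$ balls. Each intersection has volume at most $C(r\wedge\varrho)^d$. Hence
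$$\nu(\mathsf B)\le C(r\wedge\varrho)^d+Cm\varrho^d(r\wedge1)^d\le C\varrho^d\big(\varrho^{-\kappa}+m\big)r^\kappa.$$

Recenter at $(u_Q,y_I)$ and divide all lengths by $h$. The bump then has height at most $h$. The pair consisting of $a$ and $s=(b+a^\top u_Q-y_I)/h$ has density at most $Ch/\gamma$. By Lemma A.3, the contribution of $(Q,I)$ to (10) is at most
$$C\,\frac h\gamma\cdot\mu^2h^{2d}\cdot\varrho^d\big(\varrho^{-\kappa}+m\big)h^\kappa.$$
Summing over the pairs proves (10).

Let $\mathrm{TV}_j$ compare the laws of $Y$ under the two values of $\theta_{Q(j)}$. By Lemma A.2 and Cauchy–Schwarz,
$$\frac1m\sum_j\mathbb E\,\mathrm{TV}_j\le CNh^d\big(\gamma^\kappa/m+h^\kappa\big)^{1/2}+0.02. \tag{11}$$

*Step 4. Testing.* For $\kappa=2$ and $h=c_0h_m$, the right side of (11) is at most $0.03$. Condition on $a$, $b$, the shift and all signs other than $\theta_{Q(j)}$. Under (9), Le Cam's two-point bound shows that the error at query $j$ exceeds $c\gamma h$ with probability at least $(1-\mathrm{TV}_j)/2$.

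Averaged over $j$ and the prior, the failure probability is at least $(0.99-0.03)/2>1/4$. So the same holds for some query and some admissible model. ∎

### B.3 Proof of Proposition 3.3

For $h\le1$, take $G_\pm(u)=\pm c_1h^2\psi(u/h)$ and the query $(0,\gamma/2)$. By (F2), the two projections lie on the linear parts of the bumps. They differ by at least $c\gamma h$, and their tangent projectors differ by at least $ch$.

If $h=\sqrt\sigma$, admissible errors can return every sample point to $\mathcal M_0$, so the two data laws coincide. The same is true for $G_\pm(u)=\pm c_1(\gamma\wedge\sigma)\chi(u/\sqrt\sigma)$ with the query at the origin. There the targets differ by $2c_1(\gamma\wedge\sigma)$.

Finally take the first pair with $h=c_0N^{-1/d}$ and no errors. The samples can be coupled to differ in at most $Cnh^d$ records on average. Changing one record changes the output law of a $\mu$-GDP mechanism by at most $\mu$ in TV, so $\mathrm{TV}\le Cc_0^d$.

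Le Cam's bound gives each claim. ∎

## C Proof of Proposition 4.1

The constants $C$ below do not depend on $s_0,\gamma_0,L$. We choose $s_0$ small, then $\gamma_0\le s_0$ small, then $L$ large.

Returning $z$ has error at most $\gamma$. This also handles the case $s_*>s_0$, where $\alpha\ge s_0^2/L$. It remains to show that Algorithm 1 has error at most $Cs_*^2$ when $s_*\le s_0$.

*Step 1. Sample events.* We have $s_*^2\ge L\sigma$ and $h_*\ge L(\sqrt\sigma+h_m)$. Since $h_m\ge N^{-1/d}$, $\eta\ge1/N$ and $n\ge N\ge1$, both $ns_*^d$ and $nh_*^d$ are at least $L$. By Lemma A.4(a) and a geometric sum, the events $\mathcal E_h$ hold at all scales used, except with probability $C/L$.

These events depend only on $z^\star$ and the latent points. They therefore apply to data-dependent centers and arbitrary errors. The noise in each field is independent of the data and of all fields decoded earlier.

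*Step 2. Finding a plane.* Suppose $\|p-z^\star\|\le s$, where $s=2^ks_*$. This holds at the largest scale because $\gamma\le s_0$. We follow the local PCA argument of WSY.

By (5), (6) and (F1), the weights $e^{-\|y_i-p\|^2/(2s^2)}$ have total mass of order $ns^d$, and the weighted second moment of $y_i-p$ is at most $Cs^2$. The weighted mean $\bar y$ and covariance $\Sigma$ satisfy
$$\|\bar y-z^\star\|\le Cs,\qquad\|\Pi_\star^\perp(\bar y-z^\star)\|\le Cs^2,\qquad\|\Pi_\star^\perp\Sigma\|\le Cs^3,\qquad\Pi_\star\Sigma\Pi_\star\succeq cs^2\Pi_\star.$$

By (3), the errors in the weighted sums of orders $0,1,2$ in $(y_i-p)/s$ are a Gaussian scalar, a Gaussian vector and a symmetric Gaussian matrix. Their entries are independent up to symmetry, so their expected norms are at most $C\sqrt D/\mu_k$. By Markov's inequality, all three are at most $ns^{d+1}$, except with probability
$$\frac{C\sqrt D}{n\mu_ks^{d+1}}\le \frac{C2^{-k}}L.$$
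The noisy mean and covariance are then within $Cs^2$ and $Cs^3$ of $\bar y$ and $\Sigma$. The Davis–Kahan theorem gives $\|P-\Pi_\star\|\le Cs$.

The updated point satisfies $p-z^\star=P^\perp(\tilde y-z^\star)+(P-\Pi_\star)(z-z^\star)$. Consequently
$$\|P-\Pi_\star\|\le Cs,\qquad\|P^\perp(p-z^\star)\|\le Cs^2,\qquad\|p-z^\star\|\le C(s^2+\gamma s)\le s/2. \tag{12}$$
By induction, (12) holds at $s=s_*$. This proves the denoising bound if $s_*\ge\gamma$.

Running this step alone with $s_*=L(\sqrt\sigma+\eta^{1/(d+1)})$ proves the tangent bound, which is trivial if that value exceeds $s_0$.

*Step 3. A regression for the projection.* Now let $s_*<\gamma$, and put $\ell_\star=\|z-z^\star\|^2$. At scale $h=2^kh_*\le s_*$ we maintain
$$\|p-z^\star\|\le h,\qquad|\ell-\ell_\star|\le h^2,\qquad\|P^\perp(p-z^\star)\|\le Cs_*^2=C\gamma h_*. \tag{13}$$
The last quantity never changes, because $p$ moves within the range of $P$.

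Initially $h>s_*/2$ and $z-p=P^\perp(z-z^\star)+P^\perp(z^\star-p)$. So (12) gives $\|p-z^\star\|\le C\gamma s_*$ and $|\ell-\ell_\star|\le C\gamma s_*^2$, and (13) holds.

Let $(u_i,\lambda_i)$ and $(u_\star,\lambda_\star)$ be the values of $(u,\lambda)$ at $y_i$ and $z^\star$. By (13), $\|u_\star\|\le1$ and $|\lambda_\star|\le1$. Expanding $\|y_i-z\|^2$ about $z^\star$ gives the identity
$$\lambda_i=\lambda_\star+\|u_i-u_\star\|^2+\frac{\|P^\perp(y_i-z^\star)\|^2+2(y_i-z^\star)^\top(z^\star-z)}{h^2}.$$
By (F1), (12) and $\sigma\le h^2$,
$$2\big|(y_i-z^\star)^\top(z^\star-z)\big|\le\gamma(r_i^2+2\sigma),\qquad\|P^\perp(y_i-z^\star)\|\le Cs_*h(1+r_i/h)^2.$$
Let $X_i=(1,u_i)$ and $B=(\lambda_\star+\|u_\star\|^2,\,-2u_\star^\top)$. Since $s_*^2\le\gamma$, the response $q_i=\lambda_i-\|u_i\|^2$ satisfies
$$|q_i-BX_i|\le C\gamma(1+r_i/h)^4. \tag{14}$$

*Step 4. Reading the regression from the release.* For a lifted field, use the center $(p/h,\ell/h^2)$. The weights are
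$$w_i=\exp\big(-\|y_i-p\|^2/(2h^2)-\lambda_i^2/2\big).$$
By (14), $|\lambda_i|\le C$ when $r_i\le h$, so they meet the conditions of Lemma A.4(b). The entries of $M$ and $R$ are weighted sums of fixed polynomials of degree at most three in $(u,\lambda)$. By (3), their errors have standard deviation at most $C\sqrt m/\mu_k$.

For a shared field, use $w_i=e^{-\|y_i-p\|^2/(2h^2)}$ and replace the response by
$$q_i=\lambda_i-\frac{\|y_i-p\|^2}{h^2}=\frac{2(y_i-p)^\top(p-z)+\|p-z\|^2-\ell}{h^2}.$$
This changes it by $\|P^\perp(y_i-p)\|^2/h^2\le C(s_*^2+\gamma^2)(1+r_i/h)^4$, so (14) still holds. By (13) and $h\le\gamma$, the new response is affine in $(y_i-p)/h$, with a coefficient vector of norm at most $C\gamma/h$. By (3), the errors have standard deviation at most $C\gamma/(h\mu_k)$.

For whichever field Algorithm 1 uses, the definition of $h_m$ and the bound $h\ge2^kLh_m$ make this standard deviation at most $C2^{-k}L^{-1}\gamma nh^d$. There are $O(d^2)$ entries. So both matrix errors are at most $\gamma nh^d$, except with probability $C2^{-k}/L$.

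*Step 5. Induction.* Lemma A.4(b), with $\epsilon=C\gamma$, gives $\|\hat B-B\|\le C\gamma$ for $\hat B=\tilde R\tilde M^{-1}$. Define $\hat u$ and $\hat\lambda$ by $\hat B=(\hat\lambda+\|\hat u\|^2,-2\hat u^\top)$. Both have error at most $C\gamma$. After the update,
$$\|p-z^\star\|\le C\gamma h,\qquad|\ell-\ell_\star|\le C\gamma h^2.$$
For small $\gamma_0$ this is (13) at scale $h/2$. The final error is at most $C\gamma h_*=Cs_*^2$. The failure probabilities sum to at most $C/L\le1/4$. ∎

## D Proof of Proposition 5.1

*Step 1. Lower bound.* Use Appendix B.2 with $d=\kappa=1$, $h=c_0N^{-2/3}$ and $m\ge\gamma/h$. The right side of (11) is at most $CNh^{3/2}+0.02\le0.03$. Step 4 there gives $\mathcal R_\infty\ge\mathcal R_m\ge c\gamma h$.

*Step 2. Release.* Choose a large constant $A$, then $s_0\le c/A$, then $\gamma_0$ and $L$ as before. Put $s_*=L\eta^{2/3}$, and assume $s_*\le s_0$ as in Appendix C.

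For each $s=2^ks_*\le2s_0$, release a shared field with bandwidth $b=As^2\le s$ and budget $\mu_k$. Spend the remaining budget on one shared field whose bandwidth is twice the largest $s$. Applying Step 2 of Appendix C once to that field initializes the invariant
$$\|p-z^\star\|\le s,\qquad\|P-\Pi_\star\|\le As,\qquad\|P^\perp(p-z^\star)\|\le As^2. \tag{15}$$

*Step 3. Refinement.* Given (15), put
$$u=V^\top(y-p)/s,\qquad q=P^\perp(y-p)/b,\qquad w=e^{-(u^2+\|q\|^2)/2}.$$
The affine tangent line at $z^\star$ has equation $q=B(1,u)$ with $\|B\|\le5$. By (F1),
$$\|q_i-BX_i\|\le r_i^2/b=(r_i/s)^2/A.$$
In particular, the weights meet the conditions of Lemma A.4(b) at scale $s$, with constants independent of $A$.

Consider the Gaussian kernel with width $s$ along $V$ and width $b$ in the other directions. Its spectral density is at most $s/b$ times that of the isotropic kernel of width $b$. So squared norms in the isotropic space are at most $s/b$ times those in the anisotropic space.

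By (3), each of the $O(D)$ entries of $M$ and $R$ can therefore be read with error variance at most $C/(As\mu_k^2)$. By Markov's inequality, both matrix errors are at most $ns/A$, except with probability
$$\frac{CAD}{n^2\mu_k^2s^3}\le\frac{CA\,4^{-k}}{L^3}.$$

Lemma A.4(b), with $\epsilon=1/A$, gives $\|\hat B-B\|\le C/A$. In the original coordinates, the fitted line passes within $Cs^2$ of $z^\star$ and makes an angle of at most $Cs$ with the tangent. Here $C$ does not depend on $A$.

Let $P$ project onto its direction, and let $p$ be the projection of $z$ on it. Then (12) holds, and it implies (15) at scale $s/2$ once $A\ge4C$.

Since $ns_*\ge L$, the sample and noise events together fail with probability at most $1/4$ for large $L$. At the last scale, (12) gives error at most $C(s_*^2+\gamma s_*)$. ∎
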